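# Fair and Matroid Center with Outliers in Sliding Windows: Two Tight Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair center clustering summarizes a dataset by $k$ representatives that respect per-group quotas. Matroid center replaces the quotas by an arbitrary matroid, and the robust versions of both problems may ignore $z$ outliers. Solving robust fair center on a sliding window is an open problem of Ceccarello, Pietracaprina, Pucci and Visonà. We solve it for every matroid and every metric, and we determine the best possible approximation ratios. Our deterministic algorithms achieve $6+\varepsilon$ with memory polynomial in $k$ and $z$, and $5+\varepsilon$ with a further factor $2^k$. The number of stored points does not depend on the window length $N$. Both constants are optimal, even for randomized algorithms, three groups and no outliers: a ratio below $6$ needs memory $2^{\Omega(k)}$, and a ratio below $5$ needs $\Omega(\sqrt N)$ points. With polynomial query time we obtain $7+\varepsilon$ in general metrics and $3+\varepsilon$ in doubling metrics.

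## 1 Introduction

A learning system that runs on a stream often needs a small summary of its recent input. The *sliding window model* [DGIM02] formalizes this need. Only the set $W$ of the last $N$ points matters, and the algorithm must use far less memory than it would take to store $W$.

A standard summary is a set of centers in $W$ that is close to every point. When the data describe people, one may also want to bound the number of centers taken from each demographic group. This is the *fair center* problem [KAM19]. It is the partition-matroid case of *matroid center* [CLLW16], where the centers must be independent in a given matroid of rank $k$. A few corrupted points can dictate the radius, so both problems have *robust* versions, in which $z$ points may be left uncovered.

Ceccarello et al. [CPPV25] gave the first sliding window algorithm for fair center. They left open its extension to outliers, possibly with fairness constraints on the outliers as well. This paper answers their question for all matroids, and identifies the optimal approximation ratios in general metrics.

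### 1.1 Related Work

Offline, matroid center has a $3$-approximation [CLLW16], and so does its robust version [HPST19, CN19].

For insertion-only streams, Kale [Kal19] gave a one-pass $(7+\varepsilon)$-approximation for matroid center. With outliers, his ratio is $15+\varepsilon$ using exhaustive search on the summary, and $51+\varepsilon$ in polynomial time. For fair center without outliers, ratio $5+\varepsilon$ is known in one pass [GLJC25] and $3+\varepsilon$ in two [CKR20]. Ratio $3+\varepsilon$ is known for robust matroid center with memory exponential in the doubling dimension [CPPS23].

For sliding windows, Cohen-Addad, Schwiegelshohn and Sohler [CSS16] gave a $(6+\varepsilon)$-approximation for unconstrained $k$-center and a lower bound of $4$. The threshold for that problem was recently shown to be $4$ [Opt26]. Outliers without constraints on the centers are treated in [dBMZ21] for doubling metrics, and in [PPP22], which also obtains $23+\varepsilon$ in general metrics. Fairness without outliers is treated in [CPPV25], which nearly matches the offline ratio in doubling metrics and has a constant ratio in general. We know of no sliding window algorithm that handles both.

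### 1.2 Our Contribution

Let $\Delta$ be the aspect ratio of the stream, and put $K=(k+1)(z+1)$ and $\Lambda=\varepsilon^{-1}\log(2\Delta)$. We prove the following for matroid center with $z$ outliers.

- A $(6+\varepsilon)$-approximation that stores $O(K^2(k^3+K)\Lambda)$ points. Updates take polynomial time, and queries take time $K^{O(k)}\Lambda$. The same memory gives ratio $7+\varepsilon$ with polynomial query time.
- A $(5+\varepsilon)$-approximation that stores $O(K^2(k^3+2^kK)\Lambda)$ points.
- A $(3+\varepsilon)$-approximation in metrics of bounded doubling dimension.
- Matching lower bounds in general metrics. A ratio below $6$ needs memory $2^{\Omega(k)}$, and a ratio below $5$ needs $\Omega(\sqrt N)$ points already for $k=5$.

Fairness therefore raises the sliding window threshold from $4$ to $5$, and to $6$ when memory must be polynomial in $k$. Outliers cost nothing further in the ratio. Our ratios also improve on those of [Kal19] for the robust problem on insertion-only streams, though we use more memory.

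The main difficulty is that the oldest part of the window is known only through expired points, which we call *anchors*. Several anchors could rely on one optimal center, and a substitute for that center would have to be near all of them. We cut the stream at $O(K)$ checkpoints so that the relevant anchors can be matched to *distinct* optimal centers. Hall's theorem bounds the number of checkpoints, because every failed matching enlarges a set of pairwise distant points.

Several ingredients are borrowed. Thinning a list of checkpoints is the idea behind smooth histograms [BO07], and the enlargement step is the exchange behind crown reductions [CFJ04]. Local independent sets come from [Kal19], evicting the oldest element of a circuit from [CMS13], and keeping $z+1$ nearby points from [MK08].

### 1.3 Organization of the Paper

Section 2 fixes the model. Section 3 develops the algorithms, and Section 4 proves the lower bounds. Section 5 lists what remains open.

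## 2 Preliminaries

The stream $p_1,p_2,\dots$ consists of points of a metric space with distance $\operatorname{dist}$. Different arrivals are different elements, even if they have the same location. We write $P[i,j)=\{p_i,\dots,p_{j-1}\}$ and $P[i,j]=P[i,j+1)$. At time $t$ the window is $W=P[w,t]$, where $w=\max\{1,t-N+1\}$. Nonzero distances lie in a known interval $[d_{\min},d_{\max}]$, and $\Delta=d_{\max}/d_{\min}$. We set $\operatorname{dist}(p,\emptyset)=\infty$.

### 2.1 Definition of the Problem

The stream is the ground set of a matroid of rank at most $k$, with $k\ge1$. The *radius* of a set $S$ on $W$ is the least $\rho\ge0$ such that all but at most $z$ points of $W$ are within distance $\rho$ of $S$. The goal is an independent set $S\subseteq W$ of minimum radius. We denote this minimum by $r^*(W)$ and assume that it is finite. In fair center, points are colored, and a set is independent if it has at most $k_c$ points of each color $c$, with $k=\sum_c k_c$.

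We use the oracle model of [Guh09, CSS16]. An algorithm may query distances and independence only on the points in its memory and the arriving point. It may keep expired points, but it cannot recover a discarded one. Its output consists of stored points of $W$. Our algorithms need $O(1)$ words of bookkeeping per unit of the stated memory bounds.

The *doubling dimension* is the least $D$ such that every ball can be covered by $2^D$ balls of half its radius.

### 2.2 Matroid Tools

**Lemma 1.** *Let $O$ be independent, and let each $o\in O$ be spanned by a set $U_o$. Then there is an injective map $\sigma$ with $\sigma(o)\in U_o$ and $\sigma(O)$ independent.*

*Proof.* Replace the elements of $O$ one at a time. If the current set $S$ is independent and $o\in S$, then $S-o$ does not span $o$. Hence some $u\in U_o$ is not spanned by $S-o$, and $S-o+u$ is independent and has the same size. ∎

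We also use the following classical facts, due to Rado, Perfect and Edmonds (see [Sch03]). Take a bipartite graph between a set $V$ and the elements of a matroid. The subsets of $V$ that can be matched onto an independent set are the independent sets of a matroid on $V$. Such a matching can be found in polynomial time, when it exists, by matroid intersection.

## 3 Matroid Center with $z$ Outliers

Let $\varepsilon\in(0,1]$ and $\beta=\varepsilon/7$. We run one copy of the algorithm for each guess $r$ in
$$\Gamma=\{0\}\cup\{d_{\min}(1+\beta)^i:\ 0\le i\le\lceil\log_{1+\beta}\Delta\rceil\}.$$
Then $|\Gamma|=O(\Lambda)$, and some guess lies in $[r^*(W),(1+\beta)r^*(W)]$.

Fix a guess $r$. A set is *separated* if its pairwise distances exceed $2r$. It is *clusterable* if, after removing at most $z$ points, it splits into at most $k$ parts of diameter at most $2r$. Subsets of clusterable sets are clusterable, and $W$ is clusterable whenever $r\ge r^*(W)$. A set $A$ is *matched into* $J$ if some injection from $A$ to $J$ moves each point by at most $2r$.

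### 3.1 Coreset Construction

#### 3.1.1 Algorithm

We use three kinds of containers. Each starts empty and is fed a subsequence of the stream.

- A *recent basis* inserts every point. If this creates a circuit, it removes the oldest element of that circuit.
- A *center store* inserts $p$ unless $p$ is spanned by the members within distance $2r$ of $p$.
- A *client store* inserts $p$ unless at least $z+1$ members are within distance $2r$ of $p$.

The algorithm keeps a list of times $s_1<\dots<s_L=t$, called *checkpoints*. Each checkpoint $s$ has a greedy net $F_s$. A point $p_i$ with $i\ge s$ joins $F_s$ on arrival if $|F_s|\le k$ and $\operatorname{dist}(p_i,F_s)>2r$. Thus $F_s$ is separated and has at most $k+1$ points.

For each ordered pair $a,b\in F_s$, possibly with $a=b$, there is a recent basis $R_{a,b}$. It is fed the points that arrive after both $a$ and $b$ and lie within $3r$ of $a$ and within $2r$ of $b$.

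There is also a *summary* $\Sigma(s,e)$ for every checkpoint $s$ and every time $e\ge s$ such that $e$ is a checkpoint or $p_e\in F_s$. Its *anchors* are the points of $A=F_s\cap P[s,e)$. It distributes the points of $P[e,t]$ to the following containers:

- a center store $X_\bot$, fed all points;
- for each $a\in A$, a center store $X_a$, fed the points within $3r$ of $a$;
- a client store $Y$, fed the points at distance more than $3r$ from $A$;
- a client store $Y'$, fed the points at distance more than $4r$ from $A$.

If a center store exceeds $k^2+z$ points, or a client store reaches $K$ points, the summary is emptied and permanently marked *dead*.

**Procedure UPDATE$(p_t)$**

1. Append the checkpoint $t$, with $F_t=\emptyset$.
2. For each checkpoint $s$, create $\Sigma(s,t)$, whose anchors are the current points of $F_s$.
3. Feed $p_t$ to the appropriate recent bases and live summaries.
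4. Offer $p_t$ to every net, and create empty bases for the new pairs.
5. If there are $2K+2$ checkpoints, call PRUNE.
6. Discard the nets, bases and summaries that are no longer required.

**Procedure PRUNE**

1. Set $J_0=\dots=J_z=\emptyset$.
2. For $j=K,K-1,\dots,1$, as long as $\sum_i|J_i|<K$:
   - Let $A=F_{s_{2j}}\cap P[s_{2j},s_{2j+2})$.
   - If $A$ is matched into every $J_i$, delete the checkpoint $s_{2j+1}$ and return.
   - Otherwise, choose one $J_i$ into which $A$ is not matched. By Hall's theorem, there is $I\subseteq A$ such that the set $I'$ of points of $J_i$ within $2r$ of $I$ satisfies $|I'|<|I|$. Set $J_i\leftarrow(J_i\setminus I')\cup I$.
3. Delete the checkpoint $s_1$.

The set $I$ is obtained from a maximum bipartite matching. Every call deletes one checkpoint, never the last one.

#### 3.1.2 Analysis

We first record the properties of the containers and of the checkpoints.

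**Lemma 2.**

1. *A recent basis has at most $k$ points. Every point $x$ fed to it is spanned by the members that are not older than $x$.*
2. *Every point fed to a center store is spanned by the members within $2r$ of it. If the fed points are clusterable, the store has at most $k^2+z$ points.*
3. *Every point fed to a client store is a member or has $z+1$ members within $2r$. If the fed points are clusterable, the store has fewer than $K$ points.*

*Proof.* A recent basis is independent after every step. Fix a time $u$, and consider the span of the members that arrived at time $u$ or later. If one of them is evicted, the rest of its circuit is newer and spans it. So this span never shrinks, and it contains $p_u$ if $p_u$ was fed.

The covering claims in parts 2 and 3 follow from the insertion rules. For the sizes, consider a part of diameter at most $2r$. In a center store, no member from this part is spanned by the earlier ones, so there are at most $k$ of them. A client store accepts at most $z+1$ points from the part. Finally, $k(z+1)+z=K-1$. ∎

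A *gap* is an interval $[s,s')$ between consecutive checkpoints. It is *certified* if $F_s\cap P[s,s')$ has at most $k$ points and is matched into each of $z+1$ pairwise disjoint separated subsets of $P[s',t]$. This property persists as $t$ grows, and the subsets need not be stored.

**Lemma 3.** *After every update:*

1. *every gap has length one or is certified;*
2. *either $s_1=1$, or $P[s_1,t]$ is not clusterable.*

*Proof.* Appending a checkpoint creates a gap of length one and preserves both properties. It remains to consider PRUNE.

At the start of iteration $j$, the sets $J_i$ are separated, pairwise disjoint, and contained in $P[s_{2j+2},t]$. Indeed, $I$ is separated, and all points of $J_i$ within $2r$ of it are removed. Moreover, $I$ lies in $P[s_{2j},s_{2j+2})$ and is added to only one set.

Suppose iteration $j$ deletes $s_{2j+1}$. Since $\sum_i|J_i|<(k+1)(z+1)$, some $J_i$ has at most $k$ points, and so $|A|\le k$. The new gap $[s_{2j},s_{2j+2})$ is therefore certified.

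Otherwise every iteration increases $\sum_i|J_i|$, so this sum is at least $K$ when the loop ends. In a clusterable set, $z+1$ disjoint separated sets have at most $k(z+1)+z<K$ points in total, because each meets each part at most once. Hence $P[s_2,t]$ is not clusterable, and deleting $s_1$ preserves property 2. ∎

At query time, the guess $r$ is *rejected* if $w<s_1$. Otherwise, let $s$ be the last checkpoint with $s\le w$. Let $e\ge w$ be the first time that is a checkpoint or has $p_e\in F_s$. The guess is also rejected if $\Sigma(s,e)$ is dead.

From now on, $A$, $X_a$, $Y$ and $Y'$ refer to this summary. The points of $P[w,e)$ are *early*, and those of $P[e,t]$ are *late*. The set of *candidates* is
$$X=W\cap\Big(X_\bot\cup\bigcup_{a\in A}X_a\cup\bigcup_{a,b\in A}R_{a,b}\Big),\qquad |X|=O(k^3+K).$$

**Lemma 4.** *If $r$ is not rejected, every anchor arrived before time $w$, and every early point is within $2r$ of $A$. If $r\ge r^*(W)$, then $r$ is not rejected, and for every optimal solution $O$ there is an injection $a\mapsto o_a$ from $A$ to $O$ with $\operatorname{dist}(a,o_a)\le3r$.*

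*Proof.* If $r\ge r^*(W)$, then $W$ is clusterable. So $w\ge s_1$ by Lemma 3, and $\Sigma(s,e)$ is alive by Lemma 2.

If $w=s$, then $e=w$, and there are neither anchors nor early points. Otherwise $s<w<s'$, where $s'$ is the next checkpoint. The gap $[s,s')$ is then certified, and $e\le s'$.

By the choice of $e$, no early point belongs to $F_s$, so $A=F_s\cap P[s,w)$. Certification implies that the size limit on $F_s$ blocked no point before time $s'$. Each early point was thus refused because it was within $2r$ of an older point of $F_s$, and that point lies in $A$.

Now let $r\ge r^*(W)$. The $z+1$ disjoint sets of the certificate lie in $W$, so one of them, say $J$, has all its points within $r$ of $O$. Since $J$ is separated, its points have distinct nearest centers. Compose this map with the matching of $A$ into $J$. ∎

The next theorem shows that the candidates contain a substitute for the optimal solution.

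**Theorem 1.** *Let $r\ge r^*(W)$, and let $O$ and $a\mapsto o_a$ be as in Lemma 4. There is an injection $\sigma:O\to X$ with $\sigma(O)$ independent, such that:*

1. *$\operatorname{dist}(a,\sigma(o_a))\le3r$ for every $a\in A$;*
2. *if $o$ is late, then $\operatorname{dist}(o,\sigma(o))\le2r$;*
3. *if $o$ is early, then some $b\in A$ is within $2r$ of both $o$ and $\sigma(o)$.*

*Proof.* Suppose $o$ is late. Let $a$ be the anchor with $o=o_a$, or $a=\bot$ if there is none. Then $o$ was fed to $X_a$. Let $U_o$ consist of the members of $X_a$ within $2r$ of $o$.

Suppose $o$ is early, and choose $b\in A$ within $2r$ of it. Let $a$ be the anchor with $o=o_a$, or $a=b$ if there is none. Both anchors are older than $o$, so $o$ was fed to $R_{a,b}$. Let $U_o$ consist of the members of $R_{a,b}$ that are not older than $o$.

In both cases $U_o\subseteq X$, and $U_o$ spans $o$ by Lemma 2. Every element of $U_o$ has the properties required of $\sigma(o)$. Lemma 1 completes the proof. ∎

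### 3.2 Computation of the Solution from the Coreset

For each guess that is not rejected, we search exhaustively for an independent set $S\subseteq X$ such that:

- **(C1)** every anchor is within $3r$ of $S$;
- **(C2)** all but at most $z$ points of $Y$ are within $3r$ of $S$.

We return the set found for the smallest successful guess.

**Theorem 2.** *The algorithm returns an independent subset of $W$ of radius at most $(6+\varepsilon)r^*(W)$. It stores $O(K^2(k^3+K)\Lambda)$ points. An update takes time $K^{O(1)}\Lambda$, and a query takes time $K^{O(k)}\Lambda$.*

*Proof.* Suppose $S$ satisfies both conditions. Every point within $3r$ of $A$ is within $6r$ of $S$, and this includes all early points. Any other point of $W$ was fed to $Y$. If it was not stored, it has $z+1$ members of $Y$ within $2r$. One of these is within $3r$ of $S$, so the point is within $5r$ of $S$. Thus only the exceptions in (C2) can be farther than $6r$ from $S$.

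Now let $r\ge r^*(W)$ and $S=\sigma(O)$. Condition (C1) is part 1 of Theorem 1. All but at most $z$ points $y\in Y$ are within $r$ of some $o\in O$. Since $\operatorname{dist}(y,A)>3r$, such an $o$ is farther than $2r$ from $A$. It is therefore late, and $\operatorname{dist}(y,\sigma(o))\le3r$. This proves (C2). The smallest successful guess is thus at most $(1+\beta)r^*(W)$.

Each guess has $O(K)$ checkpoints, with $O(k^3)$ points in the net and bases of each. It has $O(K^2)$ summaries, with $O(k^3+K)$ points in each. An update performs polynomially many oracle calls and bipartite matchings. A query examines at most $(|X|+1)^k$ sets. ∎

### 3.3 Queries in Polynomial Time

Using $Y'$ in place of $Y$ ensures that anchors and stored clients never compete for an optimal center. We can then adapt the round-or-cut method of [CN19], with gradient steps in place of the ellipsoid method.

Call $U\subseteq A\cup Y'$ *servable* if some injection from $U$ to $X$ moves each point by at most $3r$ and has an independent image. By Section 2.2, the servable sets form a matroid with a polynomial-time independence test. We abandon the guess if $A$ is not servable. Otherwise, let $n=|Y'|$ and
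$$\mathcal P=\Big\{x\in\mathbb R^{Y'}_{\ge0}:\ \sum_yx_y\le z\Big\}.$$
Starting from $x=0$, repeat the following round at most $zn^2+1$ times.

1. While some point of $Y'$ is unassigned, choose an unassigned $v$ with the least $x_v$. Assign to $v$ all unassigned points within $2r$ of it, including $v$. Let $V$ be the set of chosen points. Let $g_v$ be the number of points assigned to $v$, with $g_y=0$ for $y\notin V$.
2. Use the matroid greedy algorithm to find $V'\subseteq V$ of maximum $g$-weight such that $A\cup V'$ is servable.
3. If $g(V\setminus V')\le z$, succeed, and let $S$ be the independent image of $A\cup V'$. Otherwise, replace $x$ by the Euclidean projection of $x+g/n^2$ onto $\mathcal P$.

As before, we answer with the smallest successful guess.

**Theorem 3.** *With the memory and update time of Theorem 2, a solution of radius at most $(7+\varepsilon)r^*(W)$ can be computed in time $K^{O(1)}\Lambda$.*

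*Proof.* On success, all but at most $z$ points of $Y'$ are within $5r$ of $S$. By Lemma 2, every point fed to $Y'$ but not stored is then within $7r$ of $S$. Every point of $W$ not fed to $Y'$ is within $4r$ of $A$, and hence within $7r$ of $S$.

Let $r\ge r^*(W)$. Let $Z$ be the set of points of $Y'$ farther than $r$ from $O$, so that $\mathbf 1_Z\in\mathcal P$. In any round, $V$ is separated, so the points of $V\setminus Z$ have distinct nearest centers in $O$. These centers are farther than $3r$ from $A$. They are therefore late and different from every $o_a$. By Theorem 1, $A\cup(V\setminus Z)$ is servable.

In a failing round, the maximality of $V'$ gives $\langle g,\mathbf 1_Z\rangle\ge g(V\setminus V')\ge z+1$. Each $v\in V$ minimizes $x$ among the points assigned to it, so $\langle g,x\rangle\le\sum_yx_y\le z$. Since $\|g\|_2\le n$,
$$\|x+g/n^2-\mathbf 1_Z\|_2^2\le\|x-\mathbf 1_Z\|_2^2-\frac2{n^2}+\frac1{n^2}.$$
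Projection onto $\mathcal P$ does not increase the distance to $\mathbf 1_Z$. The squared distance is initially at most $z$, so at most $zn^2$ rounds fail. Hence every guess $r\ge r^*(W)$ succeeds. ∎

### 3.4 Improved Approximation with Memory Exponential in $k$

The bound $6r$ in Theorem 2 is needed only for late points within $3r$ of an anchor. We now keep representatives of these points too.

The *type* of a late point $p$ is $\{a\in A:\operatorname{dist}(p,a)\le3r\}$. Every summary gets a client store $Y_T$ for each $T\subseteq A$, fed the points of type $T$ and subject to the same size limit. A set $S$ *satisfies* $y\in Y_T$ if $\operatorname{dist}(y,S)\le3r$, or if $\operatorname{dist}(b,S)\le2r$ for some $b\in T$. We search for an independent $S\subseteq X$ that meets (C1) and satisfies all but at most $z$ points of $\bigcup_TY_T$.

**Theorem 4.** *This algorithm returns a solution of radius at most $(5+\varepsilon)r^*(W)$ and stores $O(K^2(k^3+2^kK)\Lambda)$ points.*

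*Proof.* Suppose the search succeeds. Early points are within $2r+3r$ of $S$. Let $p$ be a late point of type $T$ that is not an unsatisfied member of $Y_T$. By Lemma 2, it is within $2r$ of a satisfied $y\in Y_T$, possibly itself. If $\operatorname{dist}(y,S)\le3r$, then $\operatorname{dist}(p,S)\le5r$. Otherwise some $b\in T$ is within $2r$ of $S$, and $\operatorname{dist}(p,b)\le3r$ gives the same bound.

Let $r\ge r^*(W)$, and let $y\in Y_T$ be within $r$ of $o\in O$. If $o$ is late, then $\operatorname{dist}(y,\sigma(o))\le3r$. If $o$ is early, the anchor $b$ from part 3 of Theorem 1 belongs to $T$ and is within $2r$ of $\sigma(o)$. So $\sigma(O)$ passes the test. The new stores add $O(2^kK)$ points to each summary. ∎

The outliers can be constrained as well.

**Corollary 1.** *Theorems 2 and 4 still hold if the points are colored, at most $z_c$ outliers of each color $c$ are allowed, and $z=\sum_cz_c$.*

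*Proof.* In the search, require the exceptional stored points to respect the quotas. Both proofs show that no other point is left uncovered. They also show that the exceptions for $\sigma(O)$ are outliers of $O$, so they respect the quotas. ∎

### 3.5 Improved Approximation under Bounded Doubling Dimension

In doubling metrics a simpler construction suffices. It combines recent bases with the coarse and fine nets of [PPP22] and the $z+1$ newest points per cell of [dBMZ21].

Take $\beta=1$ in $\Gamma$, and let $\delta=\varepsilon/16$. For each guess $r$, cut the stream into phases. Each phase builds two greedy nets, with thresholds $2r$ and $\delta r$, and ends when the first net has $k+z+1$ points. Each point is assigned on arrival to the *cell* of a point of the second net within distance $\delta r$. Each cell keeps a recent basis and its $z+1$ newest points.

Only the current phase and the last completed one are retained. A guess is *usable* if these phases contain $W$. For each usable guess, let $Q$ be the set of stored points of $W$. Run the offline polynomial-time $3$-approximation of [HPST19, CN19] on $Q$, and let $\rho$ be the radius obtained on $Q$. Return the solution that minimizes $\rho+2\delta r$.

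**Theorem 5.** *On a stream of doubling dimension $D$, this algorithm has ratio $3+\varepsilon$ and stores $O((k+z)^2(128/\varepsilon)^D\log(2\Delta))$ points. It runs in time polynomial in its memory and does not need to know $D$.*

*Proof.* A phase is covered by $k+z+1$ balls of radius $2r$, so it has at most $(k+z+1)(8/\delta)^D$ cells. A point of $W\setminus Q$ has $z+1$ newer points of its cell in $Q$, and one of them is covered. Hence the radius on $W$ is at most $\rho+2\delta r$.

Take a guess in $[r^*(W),2r^*(W)]$. A completed phase is not clusterable, so it is not contained in $W$, and the guess is usable. By Lemmas 1 and 2, the optimal centers can be replaced by points of $Q$ in the same cells. Thus $r^*(Q)\le r^*(W)+2\delta r$, and $\rho+2\delta r\le3r^*(W)+8\delta r\le(3+\varepsilon)r^*(W)$. ∎

## 4 Lower Bounds

In this section $z=0$, the matroid is given by three colors with positive quotas, and $\Delta\le14$. An algorithm may be randomized, with free access to its random string and to the current time. It must achieve its ratio with probability at least $2/3$ on each fixed stream at each fixed time. As in [CSS16], the construction exploits distances that the algorithm never gets to query.

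### 4.1 Construction

Let $m$, $q$ and $B$ be positive integers. The quotas are $q$ red centers, $3m$ green centers and one blue center, so $k=q+3m+1$.

The stream begins with a *prefix* of $B$ blocks, whose points belong to $m$ *families*. A block consists of $m$ *runs* of $B$ red points, one run per family, followed by one green point of each family. For distinct prefix points, define
$$d_0(u,v)=\begin{cases}1&\text{same family, same block, different colors},\\2&\text{same family, same color},\\3&\text{otherwise.}\end{cases}$$
This is a metric, because two points at distance $1$ from a common point are red points of one family.

Choose $(i^*,\ell^*)$ uniformly from $\{1,\dots,B\}^2$. The *special* point $o_j$ is the $\ell^*$-th point of the run of family $j$ in block $i^*$. A pair of prefix points is *hidden* if its older point is special and its newer point lies outside that point's run.

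The actual metric is the shortest-path metric of the following weighted graph.

- Each non-hidden pair of prefix points is joined by an edge of weight $d_0$. The special points are pairwise joined by unit edges.
- Each family $j$ has two green *helpers*. The helper $h_j$ has unit edges to the red points of family $j$ in blocks after $i^*$. The helper $h'_j$ has unit edges to the green points of family $j$ in those blocks.
- For each nonempty $T\subseteq\{1,\dots,m\}$ there are two blue *clients* with *label* $T$. Each has unit edges to the points $o_j$ with $j\in T$.
- There are $N$ blue *fillers*, pairwise joined by unit edges, and joined to every other vertex by edges of weight $7$.

After the prefix, the stream presents the helpers and then a nonempty sequence of distinct clients. It then presents fillers until the window starts at the first point of block $i^*$. The query is made at that time. We require $N$ to exceed the number of presented non-fillers, so the window contains a filler.

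### 4.2 Analysis

**Lemma 5.**

1. *Every non-hidden pair of prefix points is at distance $d_0$.*
2. *Let $c$ be a client with label $T$, and let $v$ be a helper or a point of a block after $i^*$. Then $\operatorname{dist}(c,v)\ge5$. Moreover, $\operatorname{dist}(c,v)\ge6$ unless $v$ is a red point of a family in $T$.*
3. *If a set $H$ of at most $q$ families intersects the label of every presented client, then $r^*(W)\le1$.*

*Proof.* For part 1, a path shorter than the direct edge would consist of two unit edges joining a pair with $d_0=3$. But two prefix points with unit edges to a common vertex either have the same family and color, or are both special. In the first case $d_0=2$, and in the second the pair is hidden.

For part 2, assign levels to the vertices as follows.

| Level | Vertices |
|---|---|
| 0 | $c$ |
| 1 | $o_j$ for $j\in T$ |
| 2 | the other special points and clients |
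| 3 | non-special red points of families in $T$, in blocks up to $i^*$ |
| 4 | the other non-special points of blocks up to $i^*$ |
| 5 | red points of families in $T$, in blocks after $i^*$ |
| 6 | the other points of blocks after $i^*$, and the helpers |
| 7 | the fillers |

We check that no edge changes the level by more than its weight. This is clear for edges at fillers and for edges among clients and special points. A special point is joined to non-special prefix points only in blocks up to $i^*$. If such an edge has weight $2$, it joins levels $1$ and $3$, or $2$ and $4$. Otherwise it has weight $3$, which suffices.

All remaining edges stay within levels $3$ to $6$. Those of weight $2$ join points of one family and color, whose levels differ by $0$ or $2$. Those of weight $1$ stay within $\{3,4\}$ or within $\{5,6\}$. Hence $\operatorname{dist}(c,v)$ is at least the level of $v$.

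For part 3, choose the points $o_j$ with $j\in H$, the $m$ green points of block $i^*$, the $2m$ helpers and one filler. The chosen special points cover all special points and all presented clients. The green points cover the rest of block $i^*$. The helpers cover the later blocks, and the filler covers the fillers. ∎

**Lemma 6.** *Suppose the algorithm keeps at most $M$ points between arrivals. With probability at least $1-(m+1)M/B$, both of the following hold for any feasible output $S$.*

1. *The radius of $S$ is at least $5$.*
2. *If the radius is below $6$, the families of the red points of $S$ intersect every presented label.*

*Proof.* Fix the random string, and run the algorithm on the prefix with the metric $d_0$. This execution does not depend on $(i^*,\ell^*)$. In it, $o_j$ is still in memory after its run with probability at most $M/B$. Some point of block $i^*$ is still in memory after the prefix with probability at most $M/B$.

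Suppose none of these $m+1$ events occurs. Then this execution queries no hidden pair. By Lemma 5 and induction on the queries, the execution on the actual metric is identical throughout the prefix. So all of block $i^*$ has been discarded, and all earlier blocks have expired at query time.

If $S$ contains no filler, its radius is at least $7$. If it contains one, the blue quota excludes every client. Its other points are then helpers or lie in blocks after $i^*$, and part 2 of Lemma 5 gives both claims. ∎

**Theorem 6.** *For $k=5$, every algorithm for fair center with ratio below $5$ stores $\Omega(\sqrt N)$ points, however much additional memory it has.*

*Proof.* Let $N\ge16$, $m=q=1$ and $B=\lfloor\sqrt N/2\rfloor$, and present one client. Then $r^*(W)\le1$. If $M\le B/4$, Lemma 6 shows that the algorithm fails with probability at least $1/2$. The same then holds for some fixed $(i^*,\ell^*)$, a contradiction. ∎

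The second bound uses the INDEX problem. Alice holds $x\in\{0,1\}^n$ and sends one message to Bob, who holds $i$ and must output $x_i$. Any protocol with constant success probability above $1/2$ sends $\Omega(n)$ bits, even with shared randomness [KNR99].

**Theorem 7.** *Let $q$ be sufficiently large, $k=7q+1$ and $N\ge2^k$. Every algorithm for fair center with ratio below $6$ stores more than $2^q$ points or uses more than $2^q$ additional bits.*

*Proof.* Suppose not. Let $m=2q$ and $B=10(m+1)2^q$. Arrange the $q$-subsets of $\{1,\dots,m\}$ into $n=\frac12\binom{2q}{q}$ complementary pairs $(T_j^0,T_j^1)$. The stream below has $O(q^34^q)<N$ non-fillers.

Alice and Bob share $(i^*,\ell^*)$ and the algorithm's random string, so both know the metric. Alice runs the algorithm on the prefix, the helpers, and the first client with label $T_j^{x_j}$ for each $j\le n$. She sends its state to Bob. Each stored point can be named with $O(q)$ bits, so the message has $O(q2^q)$ bits.

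Bob presents the second clients with labels $T_j^0$ and $T_j^1$ for all $j\ne i$, followed by the fillers. The presented labels are now all the $q$-subsets except $T_i^{1-x_i}$.

A $q$-subset intersects every $q$-subset except its complement, and a smaller set misses at least two of them. So $T_i^{x_i}$ is the only set of at most $q$ families that intersects every presented label. By Lemma 5, $r^*(W)\le1$.

By Lemma 6, with probability at least $2/3-1/10>0.55$, the families of the red centers in the output form exactly $T_i^{x_i}$. Bob then learns $x_i$. This requires $\Omega(n)=\Omega(4^q/\sqrt q)$ bits, a contradiction for large $q$. ∎

Taking $N=2^k$ rules out any ratio below $6$ with memory polynomial in $k$, $\log N$ and $\log\Delta$.

## 5 Conclusions

For fair and matroid center in sliding windows over general metrics, with or without outliers, the approximation threshold is $5$ when the number of stored points is independent of the window length. It is $6$ when the memory must also be polynomial in $k$ and $z$.

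Two questions remain. Our optimal ratios use query time exponential in $k$, and with polynomial query time we only place the threshold between $6$ and $7$. The polynomial in our memory bound also has high degree, and we do not know how far it can be lowered.
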